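\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{On the Fair and Stable Cores of Dynamic Cooperative Games: Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lehrer and Scarsini studied cooperative games in which each stage game is determined by the previous allocation. For a continuous dynamic with a constant worth of the grand coalition, they characterized when patient players have a non-empty $\varepsilon$-fair core for every $\varepsilon>0$. We give a short proof of this theorem, based on one identity and a geometric series.

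We also give a short proof of their characterization for the stable core, where the worth of a coalition is in addition a monotone function of its own previous share, with convergent iterates. We prove it in the form that their argument uses, since the literal wording admits a counterexample. The new proof needs neither of their two lemmas, and it yields a constant sequence that is exactly stable for every discount factor.

\bigskip
\noindent AMS Subject Classification: Primary 91A12, Secondary 91A25.

\medskip
\noindent JEL classification: C71.

\medskip
\noindent Keywords: dynamic cooperative game, fair core, stable core, convexification.
\end{abstract}

\section{Introduction}

When today's division of a surplus affects what coalitions can produce tomorrow, a plan has to be judged as a whole. \citet{LS} call a plan \emph{fair} if every coalition receives, in present value, at least its worth in the games that the plan generates. They call it \emph{stable} if no coalition ever gains by leaving and continuing alone.

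Their main theorem (Theorem 5.2 in the arXiv version, whose numbering we use) is an analogue of the folk theorem. Let the dynamic be continuous and the worth of the grand coalition constant. Then patient players can be treated almost fairly exactly when some average of allocations lies in the core of the same average of the games they generate.

We prove this theorem under the same assumptions. Each allocation is paired with the game that it \emph{generates}, rather than with the game in which it is paid. Fairness then becomes one linear inequality per coalition on the discounted average of these pairs, and both directions are read off from it. The original chain of approximations disappears. So does the lemma that partitions the dates into sets of prescribed discounted weights: it is enough to pay the allocations one after the other, in consecutive blocks.

Their second characterization (Theorem 5.6) concerns the stable core. It assumes in addition that a coalition's worth is a monotone function of its own previous share, whose iterates have finite limits. The original proof rests on a lemma on uniform convergence of the iterates and a lemma on accumulation points of continuation values, and it omits one direction. We prove both directions without these lemmas. It suffices to wait until every coalition has seen nearly its best stage payoff, and to take the continuation value at that date. One point of wording matters here. The static condition must ask that $x$ \emph{itself} lie in the $\varepsilon$-core of an associated game $u_x$, as it does in the original proof and in Remark 5.8 of that paper. Non-emptiness of this $\varepsilon$-core, which is what the statement literally asks, is not sufficient (Example~\ref{ex:literal}).

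\subsection{Existing literature}

The model and both characterizations are due to \citet{LS}, and we know of no other proofs of them. Two of their ideas are retained: discounted averaging followed by compactness, and the choice of the last date at which a payoff is above a threshold, which appears in their Lemma 5.7. Cores for exogenously evolving stage games were studied earlier by \citet{KPP} and \citet{Pre}, and the $\varepsilon$-core goes back to \citet{SS}.

The exact representation of a convex combination as a discounted average comes from repeated games \citep{Sor,FM}. It is the outside result used in the original proof for the fair core. Our substitute is the familiar device of laying the stages of a discounted game along the unit interval; see, for example, \citet{SV}. The only outside facts we need are that a bounded sequence in Euclidean space has a convergent subsequence, and that the convex hull of a compact set there is compact.

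Section~\ref{sec:example} illustrates the construction. Sections~\ref{sec:model} and~\ref{sec:cores} recall the model and the two solutions. The proofs are in Section~\ref{sec:main}, and Section~\ref{sec:final} deals with conventions. We do not treat the efficient fair core or the credible core.

\section{A motivating example: Taking turns}\label{sec:example}

Two players divide one unit in each period. In the first period each is worth $1/2$ alone. After a division $(a,1-a)$, each is worth $1/2+a(1-a)$ alone. With discount factor $\delta$, a constant division with $a\le 1/2$ leaves the first player short of her discounted worth by $1/2-a+\delta a(1-a)\ge\delta/4$. So no constant plan is nearly fair for patient players.

Now give everything to one player as long as $\delta^{t-1}>1/2$, and everything to the other afterwards. Both are always worth $1/2$, and each receives at least $\delta/2$ in normalized present value. One switch thus achieves fairness up to $(1-\delta)/2$. The general construction is the same, with finitely many switches.

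\section{Dynamic cooperative games}\label{sec:model}

\subsection{Stage games and allocations}

Let $N=\{1,\dots,n\}$. A game on $S\subseteq N$ is a function $v:2^S\to\mathbb R_+$ with $v(\varnothing)=0$. Write $x(T)=\sum_{i\in T}x(i)$. An \emph{allocation} of $v$ is a vector $x\in\mathbb R^S$ with $x(S)=v(S)$ whose coordinates are at least a fixed number $B$. Every stage game is understood to have an allocation, which is automatic if $B\le0$. An allocation $x$ is in the \emph{$\varepsilon$-core} of $v$ if $x(T)\ge v(T)-\varepsilon$ for all $T\subseteq S$. The \emph{core} is the case $\varepsilon=0$.

Play starts with a given game $v_1$ on $N$. If $x_t$ is allocated at date $t$, the next game is $v_{t+1}=V(N;x_t)$. A coalition $S$ may instead leave after a date $h\ge1$. It then plays the game $V(S;x_h|_S)$ on $S$, and each of its later allocations $z$ leads to the game $V(S;z)$.

Throughout, the grand coalition has a constant worth: $v_1(N)=d$ and $V(N;x)(N)=d$ for all $x$ in the compact convex set
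\[
\Delta=\{x\in\mathbb R^N:\ x(N)=d,\ x(i)\ge B\text{ for all }i\}.
\]
The feasible sequences of allocations for $N$ are therefore all the sequences in $\Delta$.

\subsection{Discounting}

The common discount factor is $\delta\in(0,1)$, and the discounted game is denoted by $(V,\delta)$. The \emph{weight} of date $t$ is $(1-\delta)\delta^{t-1}$. The continuation value of a sequence at date $h$ is
\[
X_h=(1-\delta)\sum_{t\ge h}\delta^{t-h}x_t .
\]
A discounted average of points of a compact convex set lies in that set, because it is the limit of its normalized partial sums. In particular $X_h\in\Delta$.

\section{The fair and stable core solutions}\label{sec:cores}

\begin{definition}[Fair core]
A sequence $(x_t)$ in $\Delta$ is in the \emph{$\varepsilon$-fair core} of $(V,\delta)$ if for every $S\subseteq N$
\[
X_1(S)\ge(1-\delta)\sum_{t\ge1}\delta^{t-1}v_t(S)-\varepsilon .
\]
\end{definition}

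\begin{definition}[Stable core]\label{def:stable}
A sequence $(x_t)$ in $\Delta$ is in the \emph{$\varepsilon$-stable core} of $(V,\delta)$ if for every $h\ge1$, every $S\subseteq N$, and every sequence $z_{h+1},z_{h+2},\dots$ that $S$ can obtain by leaving after date $h$,
\[
(1-\delta)\sum_{t>h}\delta^{t-h}\bigl(z_t(S)-x_t(S)\bigr)\le\varepsilon .
\]
The \emph{stable core} is the case $\varepsilon=0$.
\end{definition}

Gains from leaving are valued here at date $h$. Section~\ref{sec:final} covers the variant in which they are valued at date $1$.

\section{Non-emptiness of the core}\label{sec:main}

\subsection{The fair core}

For $x\in\Delta$, the \emph{convexification} $\conv V(N;x)$ consists of the games $\sum_j\alpha_jV(N;y_j)$, where $x=\sum_j\alpha_jy_j$ is a finite convex combination of points of $\Delta$. In other words, $v\in\conv V(N;x)$ means that $(x,v)$ belongs to
\[
K=\conv\bigl\{(y,V(N;y)):y\in\Delta\bigr\}.
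\]

\begin{theorem}[Lehrer and Scarsini]\label{th:fair}
Suppose that the grand coalition has constant worth $d$ and that $V(N;\cdot)$ is continuous. The following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item For every $\varepsilon>0$ there is $\delta_0<1$ such that the $\varepsilon$-fair core of $(V,\delta)$ is non-empty for all $\delta\in(\delta_0,1)$.
\item There are $x\in\Delta$ and $v\in\conv V(N;x)$ such that $x$ is in the core of $v$.
\end{enumerate}
\end{theorem}

The original statement also assumes that $V(N;\cdot)$ is bounded. On $\Delta$ this follows from continuity.

\begin{proof}
The set $K$ is compact, being the convex hull of a compact set. Given a sequence $(x_t)$ in $\Delta$, put
\[
(\bar x,\bar v)=(1-\delta)\sum_{t\ge1}\delta^{t-1}\bigl(x_t,V(N;x_t)\bigr)\in K .
\]
Since $v_{t+1}=V(N;x_t)$, the present value of the stage games is $(1-\delta)v_1+\delta\bar v$. So the sequence is in the $\varepsilon$-fair core if and only if
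\begin{equation}\label{eq:fair}
\bar x(S)\ge(1-\delta)v_1(S)+\delta\bar v(S)-\varepsilon\qquad\text{for all }S\subseteq N.
\end{equation}

Assume (i). Then \eqref{eq:fair} has solutions in $K$ along a sequence $(\varepsilon,\delta)\to(0,1)$. A limit point $(x,v)\in K$ of these solutions satisfies $x(S)\ge v(S)$ for all $S$, and $x(N)=d=v(N)$. This is (ii).

Assume (ii), and write $(x,v)=\sum_{j=1}^k\alpha_j(y_j,V(N;y_j))$. Put $s_0=0$ and $s_j=\alpha_1+\dots+\alpha_j$, and let
\[
x_t=y_j\qquad\text{when }s_{j-1}<\delta^{t-1}\le s_j .
\]
For $s\in[0,1]$, the dates with $\delta^{t-1}\le s$ have total weight between $\delta s$ and $s$. Indeed, for $s>0$ their weights sum to the largest of $1,\delta,\delta^2,\dots$ that does not exceed $s$. Hence the total weight of the dates assigned to $y_j$ tends to $s_j-s_{j-1}=\alpha_j$ as $\delta\to1$, and so $(\bar x,\bar v)\to(x,v)$. Since $x(S)\ge v(S)$ for all $S$, for each $\varepsilon>0$ condition \eqref{eq:fair} holds for all $\delta$ close enough to $1$.
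\end{proof}

\subsection{The stable core}

The setting of Theorem 5.6 in \citet{LS} is the following.

\medskip
\noindent\textbf{Assumption (M).} The grand coalition has constant worth $d=1$. For every coalition $T$ there is a continuous non-decreasing function $U_T$ such that $V(S;x)(T)=U_T(x(T))$ whenever $T\subseteq S$. For every $c$, the iterates $U_T^m(c)$ have a finite limit $f_T(c)$.
\medskip

We extend $U_T$ to all of $\mathbb R$ by making it constant to the left of its domain $[|T|B,\infty)$. For $x\in\Delta$, let $u_x$ be the game $u_x(T)=f_T(x(T))$.

\begin{theorem}\label{th:stable}
Under Assumption {\rm (M)} the following are equivalent.
\begin{enumerate}[{\rm (i)}]
\item For every $\varepsilon>0$ there is $\delta_0<1$ such that the $\varepsilon$-stable core of $(V,\delta)$ is non-empty for all $\delta\in[\delta_0,1)$.
\item For every $\varepsilon>0$ some $x\in\Delta$ lies in the $\varepsilon$-core of $u_x$.
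\item Some $x\in\Delta$ lies in the core of $V(N;x)$.
\end{enumerate}
If $x$ is as in {\rm (iii)}, then $x$ is in the core of $u_x$, and the sequence $x,x,\dots$ is in the stable core of $(V,\delta)$ for every $\delta\in(0,1)$.
\end{theorem}

The equivalence of (i) and (ii) is the characterization of Lehrer and Scarsini. Passing through (iii) shortens the proof, because $U_T$ is continuous while $f_T$ need not be. It also shows that one can take $\varepsilon=0$ in (ii), a step that their Remark 5.8 regards as blocked by this discontinuity.

\begin{proof}
A coalition $T$ that leaves after receiving the total $c$ gets $U_T(c),U_T^2(c),\dots$, however it divides these amounts. Their discounted average
\[
W_T(c)=(1-\delta)\sum_{m\ge1}\delta^{m-1}U_T^m(c)
\]
is non-decreasing in $c$. A sequence is in the $\varepsilon$-stable core if and only if
\begin{equation}\label{eq:stable}
\delta\bigl[W_T(x_h(T))-X_{h+1}(T)\bigr]\le\varepsilon\qquad\text{for all }h\ge1\text{ and all }T.
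\end{equation}
As $U_T$ is non-decreasing, the sequence $c,U_T(c),U_T^2(c),\dots$ is monotone. Thus
\begin{align}
U_T(c)\le c&\ \Longrightarrow\ W_T(c)\le c\ \text{ and }\ f_T(c)\le c,\label{eq:down}\\
U_T(c)>c&\ \Longrightarrow\ W_T(c)\ge U_T(c)\ \text{ and }\ f_T(c)\ge U_T(c).\label{eq:up}
\end{align}
Condition (iii) says that $U_T(x(T))\le x(T)$ for all $T$. By \eqref{eq:down} it implies the last sentence of the theorem, and hence (i) and (ii).

For the converses it is enough to find, for each $\varepsilon>0$, a point $y\in\Delta$ with
\begin{equation}\label{eq:goal}
U_T\bigl(y(T)-\varepsilon\bigr)\le y(T)+\varepsilon\qquad\text{for all }T,
\end{equation}
since any limit point of these $y$ as $\varepsilon\to0$ satisfies (iii), by continuity.

Assume (ii), and let $y$ be in the $\varepsilon$-core of $u_y$. By \eqref{eq:up},
\[
U_T(y(T))\le\max\{y(T),f_T(y(T))\}\le y(T)+\varepsilon,
\]
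which gives \eqref{eq:goal}.

Assume (i), and take a sequence in the $(\varepsilon/2)$-stable core for some $\delta\ge1/2$. Choose a date $k\ge 2$ so late that every coalition $T$ has received at least $\sup_t x_t(T)-\varepsilon$ at some earlier date. Put $y=X_k$. Fix $T$ and let $c=y(T)-\varepsilon$. Since $y(T)\le\sup_t x_t(T)$, there is a last date $h<k$ with $x_h(T)\ge c$. Now $X_{h+1}(T)$ is an average of $y(T)$ and the payoffs $x_t(T)<c$ for $h<t<k$, so it is at most $y(T)$. By \eqref{eq:stable},
\[
W_T(c)\le W_T(x_h(T))\le X_{h+1}(T)+\varepsilon\le y(T)+\varepsilon .
\]
By \eqref{eq:up}, $U_T(c)\le\max\{c,W_T(c)\}\le y(T)+\varepsilon$, which is \eqref{eq:goal}.
\end{proof}

Read literally, condition (ii) of the original Theorem 5.6 asks only that the $\varepsilon$-core of some $u_x$ be non-empty. Theorem~\ref{th:stable} shows that this is necessary for (i). It is not sufficient.

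\begin{example}\label{ex:literal}
Let $n=3$, $B=0$, and for $c\ge0$ let
\[
U_1(c)=U_2(c)=\sqrt c,\quad U_3(c)=U_{12}(c)=\frac c2+\frac14,\quad U_{13}(c)=U_{23}(c)=\frac c2,
\]
and $U_N(c)=c$. Assumption (M) holds. For $x=(0,0,1)$ we have $u_x(3)=u_x(12)=1/2$ and $u_x(N)=1$, and all other coalitions are worth $0$. So $(1/4,1/4,1/2)$ is in the core of $u_x$.

Suppose that $y$ is in the core of $V(N;y)$. Then $y(3)\ge1/2$ and $y(1)+y(2)\ge1/2$, so $y(1)+y(2)=1/2$. But $\sqrt{y(i)}\le y(i)$ forces $y(i)\in\{0,1\}$ for $i=1,2$, a contradiction. Thus (iii) fails, and so does (i).

The iterates of $\sqrt c$ are continuous and have a discontinuous limit on $[0,1]$. The uniform convergence asserted in Lemma 5.5 of \citet{LS} therefore also fails here.
\end{example}

\section{Final remarks}\label{sec:final}

The proofs above are complete. These remarks show that they do not depend on two conventions.

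\subsubsection*{The initial game}
Like the original proof, we took $v_1(N)=d$. Theorem~\ref{th:fair} does not need this, provided that $V(N;\cdot)$ is bounded on the allocations of $v_1$ and $V(N;\cdot)(N)=d$ there. The pair $(\bar x,\bar v)$ is then within $O(1-\delta)$ of the discounted average from date $2$ on, which lies in $K$. So the limit point still lies in $K$. In the construction, replace $x_1$ by any allocation of $v_1$; this does not change the limit of $(\bar x,\bar v)$.

\subsubsection*{Valuing deviations at date 1}
Definition~\ref{def:stable} follows the verbal description of continuation values in \citet{LS} and their use in the proof there. The displayed formula in their Section 4.2 has $\delta^{t-1}$ in place of $\delta^{t-h}$. This replaces the factor $\delta$ in \eqref{eq:stable} by $\delta^h$. Theorem~\ref{th:stable} holds for this variant too. Only the choice of $k$ in the proof that (i) implies (iii) has to change.

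Put $m_k(T)=\max_{t<k}x_t(T)$. That proof uses only that $X_k(T)\le m_k(T)+\varepsilon$ for all $T$, and that $W_T(x_h(T))\le X_{h+1}(T)+\varepsilon$ for $h<k$. Let $0<\varepsilon<1$, let $R\ge1$ bound $|x(T)-x'(T)|$ for all $T$ and $x,x'\in\Delta$, and set
\[
\eta=\frac{\varepsilon}{2R},\qquad J=\Bigl\lceil\frac{2^{n+1}R}{\varepsilon}\Bigr\rceil,\qquad \theta=\frac14\Bigl(\frac\eta2\Bigr)^J .
\]
Take a sequence in the $\theta\varepsilon$-stable core of the variant for some $\delta\ge1/2$. Let $L$ be the least integer with $\delta^L\le\eta$, so that $\delta^L\ge\eta/2$. Each $m_k(T)$ is non-decreasing in $k\ge2$, and their sum over $T$ increases by at most $2^nR$ altogether. Hence some $k=2+jL$ with $0\le j<J$ satisfies $m_{k+L}(T)\le m_k(T)+\varepsilon/2$ for all $T$. For this $k$,
\[
X_k(T)\le m_{k+L}(T)+\delta^LR\le m_k(T)+\varepsilon .
\]
Moreover $\delta^k\ge\theta$, so for $h<k$ we get $W_T(x_h(T))-X_{h+1}(T)\le\theta\varepsilon/\delta^h\le\varepsilon$, as required.

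\end{document}
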